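\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\E}{\mathbb{E}}
\let\Re\relax
\DeclareMathOperator{\Re}{Re}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\rhomm}{\rho_{\mathsf{mm}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}

\title{A Short Proof of the Instance-Optimal Bounds for\\ State Certification With Incoherent Measurements}
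\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many copies of an unknown state $\rho$, measured one at a time, are needed to tell whether $\rho$ equals a known state $\sigma$ or is $\eps$-far from it in trace norm? Chen, Li, and O'Donnell showed that for nonadaptive measurements the answer is $\sqrt{\rank\sigma}\,(\Tr\sqrt\sigma)^2/\eps^2$, up to logarithmic factors and a truncation of the spectrum. Their proof and its successors sort the eigenvalues of $\sigma$ into buckets and argue by cases over pairs of buckets.

We give a short, elementary proof of both bounds that does not bucket the eigenvalues. The lower bound perturbs $\sqrt\sigma$ by random signs. The upper bound repeats one random measurement and thresholds one statistic. Neither loses a logarithmic factor, and one further page extends the lower bound to adaptive measurements.
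\end{abstract}

\section{Introduction}

In \emph{quantum state certification}, a tester knows a density matrix $\sigma\in\mathbb{C}^{d\times d}$ and receives $N$ copies of an unknown state $\rho$. It must accept if $\rho=\sigma$ and reject if $\norm{\rho-\sigma}_1>\eps$, each with probability at least $2/3$. Its measurements are \emph{incoherent} if each acts on a single copy. With such measurements, the maximally mixed state $\rhomm=I/d$ takes $\Theta(d^{3/2}/\eps^2)$ copies to certify \cite{BCL20,CHLL22}, while a pure state takes $\Theta(1/\eps^2)$. Chen, Li, and O'Donnell \cite{CLO22} found the functional of $\sigma$ that interpolates between these extremes. Both halves of their proof begin by grouping eigenvalues of similar size into buckets.

\medskip\noindent\textbf{The Known Lower Bound.} Two Haar-random ensembles are analyzed using Weingarten calculus and concentration on the unitary group. One perturbs $\sigma$ inside buckets, by amounts that have to be optimized, and the other perturbs it between two buckets. A case analysis combines them with a third instance and with the classical lower bound of Valiant and Valiant \cite{VV17}.

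\medskip\noindent\textbf{The Known Upper Bound.} For every bucket and every pair of buckets, the tester estimates the mass of $\rho$ there, postselects, and runs a Hilbert--Schmidt test. The analysis of that test uses fourth-order Weingarten calculus.

\medskip
The final formula shows no sign of these cases, which suggests a question:
\begin{center}
\emph{Can one ensemble, and one measurement, handle all scales of the spectrum at once?}
\end{center}

\subsection{Our Results}

They can, apart from a two-point argument for nearly pure $\sigma$. We obtain the main theorem of \cite{CLO22} with its logarithmic factors removed. Let $\sigma_\delta$ be the state obtained by deleting as many of the smallest eigenvalues of $\sigma$ as possible, up to total mass $\delta$, and normalizing. Let $F(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1^2$ be the fidelity.

\begin{theorem}[See Theorems~\ref{thm:lower} and~\ref{thm:upper}]\label{thm:main}
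There are absolute constants $c,C>0$ such that the following holds for all $d\ge2$, all states $\sigma\in\mathbb{C}^{d\times d}$ and all $0<\eps\le c$. Put $\underline\sigma=\sigma_{C\eps}$ and $\overline\sigma=\sigma_{\eps^2/20}$. The number $N$ of copies needed to certify $\sigma$ to error $\eps$ with nonadaptive incoherent measurements obeys
\[
\Omega\!\left(\frac{d\sqrt{\rank\underline\sigma}}{\eps^2}\,F(\underline\sigma,\rhomm)\right)\le N\le
O\!\left(\frac{d\sqrt{\rank\overline\sigma}}{\eps^2}\,F(\overline\sigma,\rhomm)\right).
\]
\end{theorem}

The state $\overline\sigma$ is the one used in \cite{CLO22}. Their lower bound is stated for a truncation of mass $O(\eps)$, which they construct from the buckets. Ours deletes the smallest eigenvalues, and we have not optimized $c$ or $C$. As in their theorem, the two truncations are at different levels. For small $\eps$ neither deletes any mass, and then $N$ is determined up to a constant factor.

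\begin{example}
If the $i$-th eigenvalue of $\sigma$ is proportional to $i^{-2}$ and $\eps$ is below a small constant times $d^{-2}$, then $N=\Theta(\sqrt d\,\log^2(d)/\eps^2)$. Every scale of this spectrum contributes equally to $\Tr\sqrt\sigma$.
\end{example}

The same ensemble also gives the instance-dependent adaptive bound of Chen, Huang, Li, and Liu \cite{CHLL22}, again without logarithmic factors.

\begin{theorem}[See Theorem~\ref{thm:adaptive}]\label{thm:main-adaptive}
The lower bound in Theorem~\ref{thm:main} holds for adaptive incoherent measurements.
\end{theorem}

\subsection{Related Work}

\noindent\textbf{Instance-Optimal Certification.} The closest works are \cite{CLO22} and \cite{CHLL22}. The latter replaces Haar-random perturbations by Gaussian ones, but keeps the reduction to one or two buckets. Bucketing also underlies the bounds for entangled measurements \cite{OW25}, for limited entanglement \cite{WC26}, and for certification in fidelity \cite{SST26}. From \cite{CLO22} we keep the plan of following a random measurement with a classical $\ell_2$-type test, and the observation that on the bottom $O(\eps^2)$ of the spectrum it is enough to check the mass of $\rho$. The rotation we use for nearly pure states appears in \cite{OW25}.

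\medskip\noindent\textbf{Mixedness Testing.} For $\sigma=\rhomm$, Liu and Acharya \cite{LA24} already avoided Weingarten calculus. Following \cite{ACT20}, they used random signs and bounded the norm and trace of an information matrix. Lemma~\ref{lem:nonadaptive} is a weighted version of their argument. Appendix~\ref{app:adaptive} follows the method of \cite{ACLST20} for interactive distribution testing, and a bound of that type for adaptive mixedness testing is in \cite{ADLY26}. What we add on this side is an ensemble to which such arguments apply directly for general $\sigma$.

\medskip\noindent\textbf{Estimation and Distribution Testing.} The two parts of Lemma~\ref{lem:info} are forms of the Braunstein--Caves \cite{BC94} and Gill--Massar \cite{GM00} inequalities for Fisher information. Lemma~\ref{lem:classical} is a variant of the weighted chi-squared testers of \cite{VV17,ADK15}. The Cauchy--Schwarz step in Lemma~\ref{lem:tails} is the comparison of trace norm with the Bures chi-squared divergence \cite{TKRWV10,BOW19}, applied with $\sqrt\sigma$ in place of $\sigma$. We prove all of these in the form we need.

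\section{Overview of Techniques}

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sigma$. Suppose $r$ of them survive truncation, and put $S=\sum_{i\le r}\sqrt{\lambda_i}$. The target in both directions is $\sqrt r\,S^2/\eps^2$.

\subsection{Lower Bound}

\paragraph{Perturbing the Square Root.} Our alternatives have the form $\sigma+\sqrt\sigma X+X\sqrt\sigma$, which is $(\sqrt\sigma+X)^2$ to first order. In these coordinates, the information that a measurement carries about $X$ obeys bounds that do not involve $\sigma$. If $X$ is an $r\times r$ random sign matrix scaled to have norm $\theta$, then detecting it takes order $\sqrt r/\theta^2$ copies, whatever the spectrum. The perturbation has trace norm of order $\theta S$, so $\theta\approx\eps/S$ gives the target.

\paragraph{Why Truncate?} Positivity limits $\theta$ to about $\sqrt{\lambda_r}$. When that is too small, we find the missing distance among the truncated eigenvalues, by perturbing further blocks of sizes $r,2r,4r,\dots$. Their contributions to the divergence decay geometrically, so they cost only a constant factor.

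\subsection{Upper Bound}

Let $\Delta=\rho-\sigma$, and let $\Pi_k$ project onto coordinates $k,\dots,r$. A Gaussian measurement vector in the range of $\Pi_k$ sees a squared signal of at least $\norm{\Pi_k\Delta\Pi_k}_2^2$ on average, against noise at most $\tau_k=\sum_{i\ge k}\lambda_i$. Cauchy--Schwarz gives a distribution on $k$, independent of $\Delta$, under which the mean ratio of these two quantities is $\Omega(\eps^2/S^2)$. We build one POVM from $O(r)$ Gaussian vectors whose cutoffs $k$ follow this distribution. A chi-squared test on its $O(r)$ outcomes then needs $O(\sqrt r\,S^2/\eps^2)$ samples.

\paragraph{Roadmap.} Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:framework} bounds the cost of detecting a sign perturbation, and Section~\ref{sec:lower} chooses the perturbation. Section~\ref{sec:upper} gives the algorithm. Appendix~\ref{app:adaptive} treats adaptive testers and is not needed for Theorem~\ref{thm:main}.

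\section{Technical Preliminaries}\label{sec:prelims}

\paragraph{Notation.} For matrices, $\norm{\cdot}_1$, $\norm{\cdot}_2$ and $\norm{\cdot}$ are the trace, Hilbert--Schmidt and operator norms. For vectors, $\norm\cdot$ is the Euclidean norm. We work in a basis where $\sigma=\diag(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d$, and for $0<\delta\le1/2$ we set
\[
\tau_k=\sum_{i\ge k}\lambda_i,\qquad S_k=\sum_{i\le k}\sqrt{\lambda_i},\qquad r(\delta)=\max\{k:\tau_k>\delta\}.
\]
For $r=r(\delta)$ we have $\tau_{r+1}\le\delta<\tau_r$ and $\lambda_r>0$. Moreover
\begin{equation}\label{eq:fidelity}
\rank\sigma_\delta=r,\qquad d\,F(\sigma_\delta,\rhomm)=\frac{S_r^2}{1-\tau_{r+1}}\in[S_r^2,\,2S_r^2].
\end{equation}

\subsection{Quantum Property Testing}

A POVM is a finite family of psd matrices $M_z$ with sum $I$. On the state $\rho$ it returns $z$ with probability $\Tr(M_z\rho)$. A \emph{nonadaptive} tester chooses one POVM per copy as a function of a random seed. An \emph{adaptive} tester may also use earlier outcomes. In lower bounds we may assume $M_z=v_zv_z^\dagger$, because splitting POVM elements into rank-one pieces only gives the tester more information.

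Fix a prior on states more than $\eps$ away from $\sigma$. Let $\bP_0$ be the law of the $N$ outcomes when $\rho=\sigma$, and $\bP_1$ their law when $\rho$ is drawn once from the prior. A correct tester has $\tv(\bP_0,\bP_1)\ge1/3$ for some value of its seed, so in lower bounds we fix the seed. We use the textbook inequalities
\[
4\tv^2\le\chi^2,\qquad 2\tv^2\le\KL\le\chi^2,\qquad \sum_z\big(\sqrt{p(z)}-\sqrt{q(z)}\big)^2\le\KL(p\|q).
\]

\subsection{A Tail Bound}

We need one standard fact about random matrices (see \cite[Section 4.4]{Ver18}).

\begin{lemma}\label{lem:norm}
Let $G$ be a real matrix with at most $m$ rows and at most $m$ columns. Suppose its entries are independent, and each is zero, a uniform sign, or a centered Gaussian of variance at most $1$. Then $\Pr[\norm G>8\sqrt m]\le\exp(-3m)$.
\end{lemma}

\begin{proof}
Take $1/4$-nets of the two unit spheres, each of size at most $9^m$. Then $\norm G\le2\max u^\top Gv$ over net points $u,v$. Each $u^\top Gv$ is $1$-sub-Gaussian, so it exceeds $4\sqrt m$ with probability at most $\exp(-8m)$. Finally, $81^m\exp(-8m)\le\exp(-3m)$.
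\end{proof}

\section{General Lower Bound Framework}\label{sec:framework}

\begin{definition}\label{def:perturb}
Let $\calE$ be a set of pairs $e=\{i,j\}$ of distinct indices in $[d]$, with weights $a_e>0$. For $x\in\mathbb{R}^{\calE}$, let $X$ be the matrix with $X_{ij}=X_{ji}=x_{\{i,j\}}$ for $\{i,j\}\in\calE$ and zeros elsewhere. Define
\[
\sigma_x=\sigma+\sqrt\sigma X+X\sqrt\sigma,\qquad \kappa=\Big(\sum_{j=1}^d\max_{e\ni j}a_e^4\Big)^{1/2},
\]
where an empty maximum is $0$. For $\xi\in\{\pm1\}^{\calE}$, write $a\xi$ for the vector $(a_e\xi_e)_e$.
\end{definition}

The matrix $\sigma_x$ is Hermitian and has trace $1$, since $X$ has zero diagonal.

\subsection{A Single Measurement}

Fix a POVM $\{v_zv_z^\dagger\}$ and put $p_x(z)=v_z^\dagger\sigma_xv_z$. If $p_0(z)=0$, then $\sqrt\sigma v_z=0$, and so $p_x(z)=0$ for all $x$. We discard such outcomes. Those that remain satisfy $\sum_zv_zv_z^\dagger\preceq I$.

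\begin{lemma}\label{lem:info}
There is a real symmetric matrix $J$ such that, for all $x,y\in\mathbb{R}^\calE$,
\[
\sum_z\frac{(p_x(z)-p_0(z))(p_y(z)-p_0(z))}{p_0(z)}=x^\top Jy.
\]
It satisfies \textup{(i)} $0\preceq J\preceq8I$ and \textup{(ii)} $\sum_ea_e^4J_{ee}\le8\kappa^2$.
\end{lemma}

\begin{proof}
Let $u_z$ be the unit vector $\sqrt\sigma v_z/\norm{\sqrt\sigma v_z}$. Since $p_0(z)=\norm{\sqrt\sigma v_z}^2$,
\begin{equation}\label{eq:score}
\frac{p_x(z)-p_0(z)}{\sqrt{p_0(z)}}=2\Re(u_z^\dagger Xv_z).
\end{equation}
This is linear in $x$, so $J$ exists and is psd. For (i),
\[
x^\top Jx\le4\sum_z\norm{Xv_z}^2\le4\norm X_2^2=8\norm x^2 .
\]
For (ii), the coefficient of $x_{\{i,j\}}$ in \eqref{eq:score} has square at most $8(|u_{z,i}|^2|v_{z,j}|^2+|u_{z,j}|^2|v_{z,i}|^2)$. Using $\sum_i|u_{z,i}|^2=1$ and then $\sum_z|v_{z,j}|^2\le1$, we get
\[
\sum_ea_e^4J_{ee}\le8\sum_j\Big(\max_{e\ni j}a_e^4\Big)\sum_z|v_{z,j}|^2\sum_i|u_{z,i}|^2\le8\kappa^2.\qedhere
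\]
\end{proof}

\subsection{Nonadaptive Lower Bounds}

We now apply the Ingster--Suslina method \cite{IS03}, as was done for mixedness testing in \cite{BCL20,LA24}.

\begin{lemma}\label{lem:nonadaptive}
Let $\calG$ contain at least a $0.99$ fraction of $\{\pm1\}^\calE$. Suppose that for every $\xi\in\calG$, the matrix $\sigma_{a\xi}$ is a state with $\norm{\sigma_{a\xi}-\sigma}_1>\eps$. Then a nonadaptive tester needs more than $1/(16\kappa)$ copies.
\end{lemma}

\begin{proof}
Suppose $N\le1/(16\kappa)$. Let $J^{(t)}$ be the matrix of Lemma~\ref{lem:info} for the $t$-th POVM, and put $A^{(t)}_{ef}=a_ea_fJ^{(t)}_{ef}$. Since $2a_e^2a_f^2\le a_e^4+a_f^4$ and $(J^{(t)})^2\preceq8J^{(t)}$,
\[
\norm{A^{(t)}}_2^2\le\sum_ea_e^4\sum_f\big(J^{(t)}_{ef}\big)^2\le8\sum_ea_e^4J^{(t)}_{ee}\le64\kappa^2 .
\]
So $A=\sum_tA^{(t)}$ has $\norm A_2\le8N\kappa\le1/2$.

Take the prior $\sigma_{a\xi}$ with $\xi$ uniform on $\calG$. For $\xi,\xi'$ independent and uniform on the whole cube, expanding the square of the likelihood ratio gives
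\[
1+\chi^2(\bP_1\|\bP_0)=\E\Big[\prod_t\big(1+\xi^\top A^{(t)}\xi'\big)\;\Big|\;\xi,\xi'\in\calG\Big]\le0.99^{-2}\E\exp(\xi^\top A\xi').
\]
The inequality uses that on $\calG\times\calG$ each factor has the form $\sum_zp_{a\xi}(z)p_{a\xi'}(z)/p_0(z)\ge0$.

Let $g,g'$ be independent standard Gaussian vectors. For fixed $y$ we have $\E\exp(\xi^\top y)\le\exp(\norm y^2/2)=\E\exp(g^\top y)$. Applying this twice,
\[
\E\exp(\xi^\top A\xi')\le\E\exp(g^\top Ag')=\det(I-A^2)^{-1/2}\le(1-\norm A_2^2)^{-1/2}\le\sqrt{4/3}.
\]
Hence $\chi^2(\bP_1\|\bP_0)<0.2$ and $\tv(\bP_0,\bP_1)<1/3$.
\end{proof}

\section{Nonadaptive Lower Bound for State Certification}\label{sec:lower}

By \eqref{eq:fidelity}, the following is the lower bound in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $0<\eps\le2^{-13}$ and $r=r(2^{11}\eps)$. Certifying $\sigma$ to error $\eps$ with nonadaptive incoherent measurements requires $\Omega(\sqrt r\,S_r^2/\eps^2)$ copies.
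\end{theorem}

Section~\ref{sec:instance} constructs the instance for $r\ge2$, and Section~\ref{sec:corner} covers $r=1$.

\subsection{The Lower Bound Instance}\label{sec:instance}

Assume $r\ge2$. Let $B_0=\{1,\dots,r\}$, and let $B_b=\{2^{b-1}r+1,\dots,2^br\}$ for each $b\ge1$ with $2^br\le\rank\sigma$. The sizes $m_b=|B_b|$ are $r,r,2r,4r,\dots$, and the smallest eigenvalue indexed by $B_b$ is $\lambda_{2^br}$. Let $\calE$ consist of all pairs lying within a block, and set
\[
\theta=\frac{2^9\eps}{S_r},\qquad \theta_b=\min\Big\{\theta,\ \tfrac14\sqrt{\lambda_{2^br}}\Big\},\qquad a_e=\frac{\theta_b}{16\sqrt{m_b}}\quad\text{for }e\subseteq B_b .
\]
Since $\sum_b1/m_b\le3/r$,
\begin{equation}\label{eq:kappa}
\kappa^2=\sum_b\frac{\theta_b^4}{2^{16}m_b}\le\frac{3\theta^4}{2^{16}r},\qquad\text{so}\qquad\kappa\le\frac{2^{11}\eps^2}{\sqrt r\,S_r^2}.
\end{equation}
Given $\xi$, let $G_b$ be the symmetric matrix on $B_b$ with zero diagonal and off-diagonal entries $\xi_e$. Put $H_b=G_b/(16\sqrt{m_b})$, so that $x=a\xi$ corresponds to $X=\bigoplus_b\theta_bH_b$, padded with zeros. Let $\calG$ be the set of $\xi$ for which $\norm{H_b}\le1$ for all $b$.

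\begin{lemma}\label{lem:instance}
For uniform $\xi$ we have $\Pr[\norm{H_b}>1]\le\exp(-3m_b)$ and $\Pr[\calG]\ge0.99$. For every $\xi\in\calG$, we have $\sigma_{a\xi}\succeq\sigma/2$ and $\norm{\sigma_{a\xi}-\sigma}_1>\eps$.
\end{lemma}

\begin{proof}
The first bound is Lemma~\ref{lem:norm} applied to the upper triangle of $G_b$. The second follows because $\sum_b\exp(-3m_b)\le2\sum_{m\ge2}\exp(-3m)<0.01$.

Let $\xi\in\calG$. Comparing block by block gives $\norm{Xv}\le\frac14\norm{\sqrt\sigma v}$ for every $v$. Therefore
\[
v^\dagger\sigma_{a\xi}v\ge\norm{\sqrt\sigma v}^2-2\norm{\sqrt\sigma v}\,\norm{Xv}\ge\tfrac12v^\dagger\sigma v .
\]
For the distance, we test against $H=\bigoplus_bH_b$, which has norm at most $1$. Every diagonal entry of $H_b^2$ equals $(m_b-1)/(256m_b)\ge2^{-9}$, so
\[
\norm{\sigma_{a\xi}-\sigma}_1\ge\Tr\big(H(\sqrt\sigma X+X\sqrt\sigma)\big)\ge2^{-8}\sum_b\theta_b\sum_{i\in B_b}\sqrt{\lambda_i}.
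\]
If $\theta_0=\theta$, the term $b=0$ alone contributes $2\eps$. Otherwise $\theta_b=\frac14\sqrt{\lambda_{2^br}}$ for every $b$, and the right side is at least
\[
2^{-10}\sum_bm_b\lambda_{2^br}\ \ge\ 2^{-11}\sum_b2^br\,\lambda_{2^br}\ \ge\ 2^{-11}\tau_r\ >\ \eps .
\]
The middle step holds because $2^br\,\lambda_{2^br}$ is at least the sum of the $\lambda_i$ with $2^br\le i<2^{b+1}r$, and these ranges cover all nonzero eigenvalues from index $r$ on.
\end{proof}

\subsection{Corner Case}\label{sec:corner}

\begin{lemma}\label{lem:corner}
If $d\ge2$, $\lambda_1\ge3/4$ and $\eps\le1/2$, then any tester needs at least $1/(36\eps^2)$ copies.
\end{lemma}

\begin{proof}
Let $U$ rotate the first two coordinates by $\varphi=\arcsin(2\eps)$, and let $\rho=U\sigma U^\dagger$. Then $\norm{\rho-\sigma}_1=2(\lambda_1-\lambda_2)\sin\varphi\ge2\eps$. Viewed as vectors, $\sqrt\sigma$ and $U\sqrt\sigma$ purify $\sigma$ and $\rho$, and their inner product is $\Tr(U\sigma)\ge\cos\varphi$. So any measurement of $N$ copies has $\tv(\bP_0,\bP_1)\le\sqrt{1-\cos^{2N}\varphi}\le2\eps\sqrt N$.
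\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $r\ge2$, combine Lemmas~\ref{lem:nonadaptive} and~\ref{lem:instance} with \eqref{eq:kappa}. If $r=1$, then $S_r\le1$ and $\lambda_1\ge1-2^{11}\eps\ge3/4$, so Lemma~\ref{lem:corner} applies.
\end{proof}

\section{State Certification Algorithm}\label{sec:upper}

By \eqref{eq:fidelity}, the following gives the upper bound in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:upper}
Let $0<\eps\le2$, $0<\gamma\le1/3$ and $\bar r=r(\eps^2/20)$. Nonadaptive incoherent measurements on $O(\sqrt{\bar r}\,S_{\bar r}^2\log(1/\gamma)/\eps^2)$ copies suffice to certify $\sigma$ to error $\eps$ with failure probability at most $\gamma$.
\end{theorem}

Section~\ref{sec:subroutine} gives the classical test and a moment bound. Section~\ref{sec:weights} chooses the weights on the cutoffs, and Section~\ref{sec:certify} builds the measurement from them.

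\subsection{Simple Subroutine}\label{sec:subroutine}

\begin{lemma}\label{lem:classical}
Let $q$ be a known distribution and $p$ an unknown one. Let $z$ range over some of the outcomes, and suppose the known numbers $\alpha,R,\beta_z>0$ satisfy
\[
\sum_z(q_z/\beta_z)^2\le R^2\qquad\text{and}\qquad\beta_z\ge\alpha/R^2\ \text{ for all }z.
\]
Put $D=\sum_z(p_z-q_z)^2/\beta_z$. Then $2\lceil200R/\alpha\rceil$ samples from $p$ suffice to distinguish $D=0$ from $D\ge\alpha$ with error probability at most $0.1$.
\end{lemma}

\begin{proof}
Let $\hat p$ be the empirical distribution of $n=\lceil200R/\alpha\rceil$ samples, and put $Y_z=(\hat p_z-q_z)/\sqrt{\beta_z}$. Form an independent copy $Y'$ from $n$ more samples. Reject if $\langle Y,Y'\rangle\ge\alpha/2$.

The mean $\mu$ of $Y$ has $\norm\mu^2=D$, and its covariance obeys $0\preceq\Sigma\preceq\frac1n\diag(p_z/\beta_z)$. Let $D_*=\max(D,\alpha)$. Writing $p=q+(p-q)$ and using both hypotheses,
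\[
\norm\Sigma_2\le\frac{R+R\sqrt{D/\alpha}}{n}\le\frac{D_*}{100}.
\]
The statistic $\langle Y,Y'\rangle$ has mean $D$ and variance $2\mu^\top\Sigma\mu+\norm\Sigma_2^2\le D_*^2/40$. By Chebyshev's inequality, it deviates from $D$ by $D_*/2$ or more with probability at most $0.1$.
\end{proof}

\begin{lemma}\label{lem:gaussian}
Let $A$ be Hermitian, let $g$ be a standard complex Gaussian vector, and put $W=g^\dagger Ag$. Then $\E W^2=(\Tr A)^2+\norm A_2^2$ and $\E W^4\le16(\E W^2)^2$.
\end{lemma}

\begin{proof}
Diagonalizing $A$ writes $W=\sum_is_iE_i$, where the $s_i$ are the eigenvalues of $A$ and the $E_i$ are independent exponentials. These have mean $1$, variance $1$ and fourth central moment $9$. This gives the first claim, and also $\E(W-\Tr A)^4\le9\norm A_2^4$. Hence $(\E W^4)^{1/4}\le|\Tr A|+\sqrt3\norm A_2\le2(\E W^2)^{1/2}$.
\end{proof}

\subsection{Weights and Mass Removal}\label{sec:weights}

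Set $\eta=\eps^2/10$, $r=r(\eta)\le\bar r$ and $\Delta=\rho-\sigma$. For $k\le r$, let $\Pi_k$ project onto coordinates $k,\dots,r$. Write $\Pi=\Pi_1$ and $Q=I-\Pi$. Define $c_1,\dots,c_r\ge0$ and $T$ by
\[
c_1+\dots+c_k=\lambda_k^{-1/2}\quad(k\le r),\qquad T=\sum_{k\le r}c_k\tau_k .
\]
Exchanging sums gives $T=S_{r-1}+\tau_r/\sqrt{\lambda_r}$. Since $\tau_r>\eta\ge2\tau_{\bar r+1}$, we have $\lambda_r\le\tau_r\le2\sum_{i=r}^{\bar r}\lambda_i\le2\sqrt{\lambda_r}\sum_{i=r}^{\bar r}\sqrt{\lambda_i}$. Also $T\ge c_1\tau_1\ge1$. Thus
\begin{equation}\label{eq:T}
\max(1,S_r)\le T\le2S_{\bar r}.
\end{equation}

\begin{lemma}\label{lem:tails}
If $\norm\Delta_1>\eps$ and $\Tr(Q\rho)\le1.2\eta$, then $\displaystyle\sum_{k\le r}c_k\norm{\Pi_k\Delta\Pi_k}_2^2\ge\frac{\eps^2}{200\,T}$.
\end{lemma}

\begin{proof}
We begin with the gentle measurement argument \cite{Win99}. We have $\rho-\Pi\rho\Pi=Q\rho+\Pi\rho Q$, and each of the two terms has trace norm at most $\norm{Q\sqrt\rho}_2\norm{\sqrt\rho}_2=\sqrt{\Tr(Q\rho)}\le0.35\eps$. Also $\norm{\sigma-\Pi\sigma\Pi}_1\le\eta\le0.2\eps$. So $\norm{\Pi\Delta\Pi}_1\ge\eps/10$.

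Choose an $r\times r$ unitary $U$ with $\norm{\Pi\Delta\Pi}_1=\sum_{i,j\le r}U_{ji}\Delta_{ij}$. By Cauchy--Schwarz,
\[
\frac{\eps^2}{100}\le\Big(\sum_{i,j\le r}|U_{ji}|^2\sqrt{\lambda_{\min(i,j)}}\Big)\Big(\sum_{i,j\le r}\frac{|\Delta_{ij}|^2}{\sqrt{\lambda_{\min(i,j)}}}\Big).
\]
The first factor is at most $\sum_{i,j}|U_{ji}|^2(\sqrt{\lambda_i}+\sqrt{\lambda_j})=2S_r\le2T$. The second equals $\sum_kc_k\norm{\Pi_k\Delta\Pi_k}_2^2$, because $\Delta_{ij}$ appears in $\Pi_k\Delta\Pi_k$ exactly when $k\le\min(i,j)$.
\end{proof}

\subsection{Certification With One Measurement}\label{sec:certify}

For $k\le r$ let $n_k=600+\lfloor rc_k\tau_k/T\rfloor$, and let $m=\sum_kn_k$. Then $600r\le m\le601r$.

\medskip\noindent\textbf{Algorithm.}
\begin{enumerate}
\item For each $k\le r$, draw $n_k$ independent standard complex Gaussian vectors in the range of $\Pi_k$. Call these vectors $g_1,\dots,g_m$, and let $k(z)$ be the cutoff used for $g_z$.
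\item Set $M_0=Q$, and $M_z=g_zg_z^\dagger/(256m)$ for $1\le z\le m$. If $I-\sum_{z=0}^mM_z$ is psd, add it as a last element to form a POVM. Otherwise give up.
\item Measure every copy with this POVM. Run the test of Lemma~\ref{lem:classical} on the outcomes $z=0,\dots,m$, with $q_z=\Tr(M_z\sigma)$ and
\[
\beta_0=\eta,\qquad\beta_z=\frac{\tau_{k(z)}}{256m}\quad(z\ge1),\qquad R^2=300m,\qquad\alpha=\frac{\eps^2}{10^8\,T^2}.
\]
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:T}, the algorithm uses $O(R/\alpha)=O(\sqrt{\bar r}\,S_{\bar r}^2/\eps^2)$ copies. We show that it fails with probability at most $0.22$. A majority vote over $O(\log(1/\gamma))$ independent runs then proves the theorem. Define $p_z=\Tr(M_z\rho)$, $q_z$ and $D$ whether or not Step 2 succeeds, so that the Gaussians below are unconditioned.

\smallskip\noindent\emph{The POVM exists.} Let $G$ be the $r\times m$ matrix with columns $g_z$. Lemma~\ref{lem:norm}, applied to its real and imaginary parts, gives $\norm G\le16\sqrt m$ except with probability $2\exp(-3m)<0.01$. In that case $\sum_{z\ge1}M_z\preceq\Pi$, as required.

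\smallskip\noindent\emph{The hypotheses of Lemma~\ref{lem:classical} hold.} Since $\tau_k>\eta\ge\alpha$ for all $k\le r$, every $\beta_z$ is at least $\alpha/R^2$. We have $q_0/\beta_0\le1$. For $z\ge1$, the ratio $q_z/\beta_z=g_z^\dagger\sigma g_z/\tau_{k(z)}$ has second moment at most $2$, by Lemma~\ref{lem:gaussian}. By Markov's inequality, $\sum_z(q_z/\beta_z)^2\le300m$ except with probability $0.01$.

\smallskip\noindent\emph{The two cases are separated.} If $\rho=\sigma$, then $D=0$. Suppose $\norm\Delta_1>\eps$. If $\Tr(Q\rho)>1.2\eta$, then outcome $0$ alone gives $D\ge\eta/25\ge\alpha$. Otherwise consider
\[
D'=\sum_{z\ge1}D_z\le D,\qquad D_z=\frac{(p_z-q_z)^2}{\beta_z}=\frac{(g_z^\dagger\Delta g_z)^2}{256m\,\tau_{k(z)}}.
\]
Using Lemma~\ref{lem:gaussian}, then $n_k\ge rc_k\tau_k/T$, and then Lemma~\ref{lem:tails},
\[
\E D'\ge\sum_k\frac{n_k\norm{\Pi_k\Delta\Pi_k}_2^2}{256m\,\tau_k}\ge\frac{r}{256m\,T}\sum_kc_k\norm{\Pi_k\Delta\Pi_k}_2^2\ge\frac{\eps^2}{256\cdot601\cdot200\,T^2}\ge2\alpha .
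\]
Each cutoff is used at least $600$ times, so $\E D_z\le\E D'/600$ for every $z$. The $D_z$ are independent, so Lemma~\ref{lem:gaussian} gives $\Var D'\le15\sum_z(\E D_z)^2\le(\E D')^2/40$. By Chebyshev's inequality, $D'\ge\alpha$ except with probability $0.1$.

\smallskip
Outside these three exceptional events, the classical test errs with probability at most $0.1$. The total failure probability is at most $0.22$.
\end{proof}

\appendix

\section{Adaptive Lower Bound}\label{app:adaptive}

\begin{theorem}\label{thm:adaptive}
Theorem~\ref{thm:lower} holds for adaptive incoherent measurements.
\end{theorem}

We keep the instance of Section~\ref{sec:instance} and replace only Lemma~\ref{lem:nonadaptive}. As in \cite{ACLST20}, we bound the divergence by what the tester has learned about individual signs, and then show that it learns little.

\begin{proof}
Lemma~\ref{lem:corner} covers $r=1$, so let $r\ge2$. Draw $\xi$ uniformly from $\calG$. Let $Z=(Z_1,\dots,Z_N)$ be the outcomes on copies of $\sigma_{a\xi}$, and let $\bP_\xi$ be their law given $\xi$. Let $J^{(t)}$ be the matrix of Lemma~\ref{lem:info} for the $t$-th POVM, which is now a function of $Z_{<t}$. Write $\xi_{-e}$ for the signs other than $\xi_e$, write $\xi^e$ for $\xi$ with $\xi_e$ flipped, and put $\hat\xi_e=\E[\xi_e\mid Z,\xi_{-e}]$.

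\smallskip\noindent\emph{From testing to learning.} Since $p_x$ is affine in $x$, the law of $Z_t$ given $Z_{<t}$ is $p_{x_t}$, where $x_t=\E[a\xi\mid Z_{<t}]$. By the chain rule, $\KL\le\chi^2$, Lemma~\ref{lem:info}(i) and Jensen's inequality,
\begin{equation}\label{eq:chain}
\KL(\bP_1\|\bP_0)\le\sum_t\E\big[x_t^\top J^{(t)}x_t\big]\le8\sum_t\E\norm{x_t}^2\le8N\sum_ea_e^2\E\hat\xi_e^2 .
\end{equation}

\noindent\emph{Learning one sign.} Suppose that both $\xi$ and $\xi^e$ lie in $\calG$, which is a condition on $\xi_{-e}$ alone. Then $\xi_e$ is uniform given $\xi_{-e}$. Summing over transcripts,
\[
\E[\hat\xi_e^2\mid\xi_{-e}]=\sum\frac{(\bP_\xi-\bP_{\xi^e})^2}{2(\bP_\xi+\bP_{\xi^e})}\le\sum\big(\sqrt{\bP_\xi}-\sqrt{\bP_{\xi^e}}\big)^2\le\KL(\bP_\xi\|\bP_{\xi^e}).
\]
Lemma~\ref{lem:instance} gives $p_{a\xi^e}\ge p_0/2$, so the $t$-th POVM has $\chi^2(p_{a\xi}\|p_{a\xi^e})\le2(2a_e)^2J^{(t)}_{ee}$. We apply the chain rule again, and use $\hat\xi_e^2\le1$ when $\xi^e\notin\calG$, to get
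\begin{equation}\label{eq:sign}
\E\hat\xi_e^2\le\Pr[\xi^e\notin\calG]+8a_e^2\sum_t\E J^{(t)}_{ee}.
\end{equation}

\noindent\emph{Summing over signs.} Flipping $e\subseteq B_b$ changes only $H_b$ and preserves the uniform measure on the cube. So Lemma~\ref{lem:instance} gives $\Pr[\xi^e\notin\calG]\le\exp(-3m_b)/0.99$. Since $a_e^2\le\kappa$,
\[
\sum_ea_e^2\Pr[\xi^e\notin\calG]\le\kappa\sum_bm_b^2\exp(-3m_b)\le\kappa .
\]
Substituting \eqref{eq:sign} into \eqref{eq:chain} and applying Lemma~\ref{lem:info}(ii) gives
\[
\KL(\bP_1\|\bP_0)\le8N\kappa+512(N\kappa)^2 .
\]
If $N\le1/(100\kappa)$, this is less than $0.14$, so $\tv(\bP_0,\bP_1)<1/3$. The theorem now follows from \eqref{eq:kappa}.
\end{proof}

\end{document}
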